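\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{obe}[thm]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}_+}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}

\title{\bf A sharp global duality principle for non-linear elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a concave dual problem for the three-dimensional Saint Venant--Kirchhoff energy on the class of all deformations with non-negative Jacobian. We find necessary and sufficient conditions for a critical point to close the duality gap, and hence to be a global minimizer. They allow finite strains, arbitrary rotations and compressive stresses. For mixed boundary conditions we determine the largest pointwise criterion that is independent of the geometry. For clamped bodies we obtain an explicit criterion with an optimal constant, and the exact uniform compression at which global minimality is lost. We also show that an earlier principle of Botelho needs an additional hypothesis, and we prove a corrected version.
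\end{abstract}

\section{Introduction}

We begin with the primal problem. The body occupies a bounded Lipschitz domain $\Omega\subset\R^3$. Its boundary $\Gamma$ is the disjoint union of measurable sets $\Gamma_0$ and $\Gamma_1$, with $|\Gamma_0|>0$. We call the body \emph{clamped} if $|\Gamma_1|=0$. For a displacement $u$ we write $F_u=I+\nabla u$. Fix $\bar u\in W^{1,4}(\Omega;\R^3)$ with $\det F_{\bar u}>0$ a.e., for instance $\bar u=0$, and set
\begin{gather*}
U_0=\{w\in W^{1,4}(\Omega;\R^3): w=0\text{ on }\Gamma_0\},\qquad U=\bar u+U_0,\\
U_+=\{u\in U:\det F_u\ge0\text{ a.e.}\}.
\end{gather*}
Given Lam\'e constants $\lambda,\mu>0$, the stored energy and the stress tensor are
\[
W(F)=\frac\lambda8(|F|^2-3)^2+\frac\mu4|F^TF-I|^2,\qquad
\sigma(F)=\frac\lambda2(|F|^2-3)I+\mu(F^TF-I),
\]
so that $DW(F)=F\sigma(F)$. For loads $f\in L^2(\Omega;\R^3)$ and $\hat f\in L^2(\Gamma_1;\R^3)$, the primal functional is
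\[
J(u)=\int_\Omega W(F_u)\,dx-L(u),\qquad
L(u)=\int_\Omega f\cdot u\,dx+\int_{\Gamma_1}\hat f\cdot u\,d\Gamma .
\]
The stress fields that balance the loads form the set
\[
A^*=\Big\{P\in L^{4/3}(\Omega;\R^{3\times3}):\int_\Omega P:\nabla w\,dx=L(w)\ \ \forall w\in U_0\Big\},
\]
and $u\in U$ is a \emph{critical point} if $DW(F_u)\in A^*$.

Our starting point is the theorem of Botelho \cite{Bot17}. It proposes a concave dual for $J$, together with pointwise conditions, independent of $\Omega$ and $\Gamma_0$, under which a critical point with possibly indefinite stress should minimize $J$ in a class of displacements with $|u_{i,j}|<1/8$. We replace that class by all of $U_+$, remove the smallness of $\nabla u$ at the critical point, and determine the best condition of this kind (Theorems \ref{main} and \ref{sharp}). As stated, the theorem of \cite{Bot17} is contradicted by the buckling of a column. Section \ref{small} gives this example and a corrected statement.

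\begin{obe}
We comment on the literature. Complementary energy principles for positive definite stress go back to \cite{BT,Tel,GS}; see also \cite{GNRT}. If no constraint is put on the Jacobian, $W$ relaxes to its convex envelope \cite{LR}, and this underlies the exact semidefinite relaxations of \cite{HKKS}. That envelope agrees with $W$ only where $\sigma\ge0$, so these results cannot certify a compressed state.

Stresses of either sign are allowed in the uniqueness theorems of \cite{John,SS}, and in Mardare's theorem \cite{Mar} on global minimizers of the pure displacement problem. These are perturbative results. The criteria of \cite{SiS} require uniform polyconvexity, which $W$ does not have.

The device of adding a multiple of the determinant to gain convexity near $SO(3)$ is taken from \cite{FT,CDKM}. The closest recent result is that of Conti, Lenz and Zwicknagl \cite{CLZ}, who use it to show that $W$ agrees with a polyconvex function in a neighbourhood of $SO(3)$ of unspecified size. A pressure also serves as a dual variable in \cite{GKLP}. The inequalities \eqref{K1} below are classical in dead load stability \cite{Og}, the reduction to signed singular values is known \cite{Ros,Dac}, and the convex analysis we use is standard \cite{ET}. The new points are the finite strain criteria in items 3 and 4 of Theorem \ref{main}, their sharpness, and the results of Section \ref{small}.
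\end{obe}

\section{The main duality principle}

We first fix the notation. Matrices carry the Frobenius norm, and $\M=\{F\in\R^{3\times3}:\det F\ge0\}$. For $p\ge0$ let
\begin{gather*}
W_p(F)=W(F)+p\det F,\qquad N(z)=\frac\mu4|z|^2+\frac\lambda8(z_1+z_2+z_3)^2,\\
\Phi_p(\nu)=N(\nu_1^2-1,\nu_2^2-1,\nu_3^2-1)+p\,\nu_1\nu_2\nu_3 .
\end{gather*}
Thus $W_p(F)=\Phi_p(\nu)$ if $F\in\M$ has singular values (stretches) $\nu_1,\nu_2,\nu_3$, in any order.

Let $F$ have determinant $d>0$ and stretches $a_1\le a_2\le a_3$. The eigenvalues of $\sigma(F)$ are $\sigma_i=\frac\lambda2(|a|^2-3)+\mu(a_i^2-1)$. We associate with $F$ and $p$ the quantities
\begin{gather*}
b_i=\partial_i\Phi_p(a)=a_i\sigma_i+\frac{pd}{a_i},\qquad \tau_i=a_ib_i,\qquad
\tau^-=\max\{0,-\tau_1,-\tau_2,-\tau_3\},\\
\E(\nu)=\Phi_p(\nu)-\Phi_p(a)-b\cdot(\nu-a).
\end{gather*}
Let $\K_p$ be the set of all $F$ with $\det F>0$ such that
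\begin{align}
b_i+b_j&\ge0\quad\text{for all } i\ne j,\label{K1}\\
\E(\nu)&\ge0\quad\text{for all }\nu\in[0,\infty)^3.\label{K2}
\end{align}
We shall need Young's modulus $E_Y=\mu(3\lambda+2\mu)/(\lambda+\mu)$ and the constant
\[
p_*=\frac{\sqrt{(\lambda+\mu)(4\lambda+3\mu)}-2\lambda-\mu}{2}.
\]
It is the positive root of
\begin{equation}\label{root}
(\lambda+2p)^2=(\lambda+\mu)(\lambda+2\mu-4p),
\end{equation}
and $\frac{\sqrt3-1}{2}\mu\le p_*<\frac38\mu$, as one sees by inserting these two values in \eqref{root}.

Finally, $\pi(P)\in\R^3$ denotes the list of singular values of $P$, with the sign of the smallest one reversed when $\det P<0$.

\begin{thm}\label{main}
Let $\Pi=[0,\infty)$ if the body is clamped, and $\Pi=\{0\}$ otherwise. For $(P,p)\in A^*\times\Pi$ define
\[
J^*(P,p)=\int_\Omega\big(P:F_{\bar u}-p\det F_{\bar u}-W_p^*(P)\big)\,dx-L(\bar u),
\]
where
\[
W_p^*(P)=\max_{\nu\in[0,\infty)^3}\{\pi(P)\cdot\nu-\Phi_p(\nu)\}.
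\]
\begin{enumerate}
\item The functional $J^*$ is concave and attains its maximum, and
\[
\inf_{U_+}J\ge\max_{A^*\times\Pi}J^*.
\]

\item Let $u_0\in U$ satisfy $\det F_{u_0}>0$ a.e. Then $J(u_0)=\max J^*$ if and only if $u_0$ is a critical point and there is $p\in\Pi$ with $F_{u_0}\in\K_p$ a.e. In this case
\[
J(u_0)=\min_{U_+}J=\max_{A^*\times\Pi}J^*=J^*(DW_p(F_{u_0}),p).
\]

\item A matrix with positive determinant belongs to $\K_p$ whenever it satisfies \eqref{K1} and
\begin{equation}\label{crit}
\frac{p\,a_1a_2a_3}{p_*}+\frac{4\tau^-}{E_Y}\le a_1^4 .
\end{equation}
If, in item 2, $F_{u_0}$ satisfies \eqref{K1} and \eqref{crit} strictly a.e., then $u_0$ is the only minimizer of $J$ in $U_+$.

\item For $p=0$, a matrix with positive determinant belongs to $\K_0$ if and only if
\begin{equation}\label{K0}
a_1\sigma_1+a_2\sigma_2\ge0\qquad\text{and}\qquad\min_{\nu_2,\nu_3\ge0}\E(0,\nu_2,\nu_3)\ge0 .
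\end{equation}

\item Let $(P_0,p)$ maximize $J^*$. Suppose that, for a.e.\ $x$, the function $F\mapsto P_0(x):F-W_p(F)$ has a single maximum point $F_0(x)$ in $\M$. Then $F_0=F_{u_0}$ for some $u_0\in U_+$. This $u_0$ is the only minimizer of $J$ in $U_+$, and $J(u_0)=J^*(P_0,p)$.
\end{enumerate}
\end{thm}

\begin{obe}
For $p=0$, item 3 covers every state with $d>0$ and $\sigma\ge0$. Under any boundary conditions, it also covers a compressive principal stress with
\[
-a_1\sigma_1\le a_2\sigma_2,\qquad -\sigma_1\le E_Ya_1^2/4 .
\]
Under the first inequality in \eqref{K0}, the minimum there is a convex problem in the two variables $\nu_2^2,\nu_3^2$.

In a clamped body all three principal stresses may be compressive. The principal Cauchy stresses $T_i=a_i^2\sigma_i/d$ satisfy $\tau_i=d(T_i+p)$, so it suffices that, for one constant $p\ge0$,
\[
T_i\ge-p\quad(i=1,2,3),\qquad p\,a_2a_3\le p_*a_1^3\qquad\text{a.e.}
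\]
For example, a critical point with positive Jacobian, stretches in $[0.9,1.1]$ and $T_i\ge-\mu/5$ is the unique minimizer in $U_+$ (take $p=0.21\mu$). This holds for every domain, body force and boundary displacement, however large the rotations are.
\end{obe}

The proof uses two lemmas. The first reduces the tangent inequality for $W_p$ to the stretches.

\begin{lem}\label{contact}
Let $\det F_0>0$ and $p\ge0$, let $a,b,\E$ be associated with $F_0$ and $p$, and set
\[
e_p(F)=W_p(F)-W_p(F_0)-DW_p(F_0):(F-F_0).
\]
\begin{enumerate}
\item[(i)] $W_p^*(P)=\max_{F\in\M}\{P:F-W_p(F)\}$ for all $P\in\R^{3\times3}$.
\item[(ii)] If \eqref{K1} holds, the stretches $\nu$ of any $F\in\M$ can be ordered so that $e_p(F)\ge\E(\nu)$.
\item[(iii)] $e_p\ge0$ on $\M$ if and only if $F_0\in\K_p$.
\item[(iv)] If \eqref{K1} is strict and $\E(\nu)>0$ for all $\nu\in[0,\infty)^3\setminus\{a\}$, then $e_p>0$ on $\M\setminus\{F_0\}$.
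\end{enumerate}
\end{lem}

\begin{proof}
Let $c\in\R^3$ satisfy $c_0:=\frac12\min_{i\ne j}(c_i+c_j)\ge0$. We claim that the stretches of $F\in\M$ can be ordered so that
\begin{equation}\label{trace}
\diag(c):F\le c\cdot\nu-c_0(\nu_1+\nu_2+\nu_3-\tr F)\le c\cdot\nu .
\end{equation}
After permuting the coordinates we have $c_1\le c_2\le c_3$, and we take $\nu_1\le\nu_2\le\nu_3$. With $S=\diag(-1,1,1)$,
\[
\diag(c)=c_0I+\tfrac12(c_2-c_1)S+(c_3-c_2)\diag(0,0,1).
\]
Write $F=R_1\diag(\nu)R_2$ with $R_1,R_2\in SO(3)$. The orthogonal matrix $O=R_2SR_1$ has determinant $-1$, so $\tr O\le1$. Hence
\[
S:F=\nu_1\tr O+(\nu_2-\nu_1)O_{22}+(\nu_3-\nu_1)O_{33}\le-\nu_1+\nu_2+\nu_3 .
\]
Together with $F_{33}\le\nu_3$ and $\tr F\le\nu_1+\nu_2+\nu_3$, this gives \eqref{trace}.

Both $W_p$ and $\M$ are invariant under left and right multiplication by rotations. In (i) we may therefore take $P=\diag(\pi(P))$, and the assertion follows from \eqref{trace} and the choice $F=\diag(\nu)$.

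In the other items we may take $F_0=\diag(a)$, so that $DW_p(F_0)=B:=\diag(b)$. Then (ii) is \eqref{trace} with $c=b$, and it gives the ``if'' part of (iii). Conversely, let $e_p\ge0$ on $\M$. Diagonal matrices give \eqref{K2}. If $R$ is the rotation by an angle $\theta$ in the $(i,j)$ plane, then
\[
e_p(RF_0R)=(a_i+a_j)(b_i+b_j)\sin^2\theta,
\]
which gives \eqref{K1}.

For (iv), let $F\in\M$ and $e_p(F)=0$. By \eqref{trace}, $F$ has stretches $a$ and $\tr F=a_1+a_2+a_3$. So $F$ is symmetric positive definite, and $F=RF_0R^T$ for a rotation $R$. Since $F$ is an interior minimum point of $e_p$, we have $RBR^T=DW_p(F)=B$. If $b_i=b_j$, exchanging $a_i$ and $a_j$ produces a zero of $\E$, so $a_i=a_j$. Thus $F_0$ is a polynomial in $B$. It commutes with $R$, and $F=F_0$.
\end{proof}

The second lemma is the source of the constant $p_*$. It holds for $\lambda=0$ as well. Put
\[
\Delta(g)=\tfrac12(|g|^2-1)-g_1g_2g_3,\qquad
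\beta=\frac{\lambda+2p_*}{2(\lambda+\mu)},\qquad\gamma=\sqrt{1+\beta}.
\]

\begin{lem}\label{key}
Let $g\in[0,\infty)^3$ and $z_i=k_i(g_i^2-1)$, where $k_1,k_2,k_3\ge1$. Then
\[
p_*\Delta(g)\le N(z).
\]
Equality holds for $k=(1,1,1)$ and $g=(0,\gamma,\gamma)$.
\end{lem}

\begin{proof}
We may assume that $\Delta(g)>0$ and that $g_1$ is the smallest entry of $g$. Then $1<|g|^2\le(g_2+g_3)^2$, so $2g_1\le g_2+g_3\le(g_2+g_3)^2$. With $\xi=(g_1-1,\,g_2^2-1,\,g_3^2-1)$ we obtain
\begin{align*}
\Delta(g)&=\tfrac12\xi_1^2-\tfrac12\xi_1(\xi_2+\xi_3)+\tfrac12g_1(g_2-g_3)^2\\
&\le\tfrac12\xi_1^2-\tfrac12\xi_1(\xi_2+\xi_3)+\tfrac14(\xi_2-\xi_3)^2=:q(\xi).
\end{align*}
Each $\xi_i$ lies between $0$ and $z_i$, and $q$ is convex in each variable separately. Hence $q(\xi)\le q(\zeta)$ for some $\zeta$ with $\zeta_i\in\{0,z_i\}$.

If an entry of $\zeta$ vanishes, then $q(\zeta)\le\frac23|\zeta|^2$. This is clear for $\zeta_1=0$. For $\zeta_3=0$ it reads $\frac16\zeta_1^2+\frac12\zeta_1\zeta_2+\frac5{12}\zeta_2^2\ge0$, which is true, and the case $\zeta_2=0$ is symmetric. Since $p_*<\frac38\mu$, we get $p_*q(\zeta)\le\frac\mu4|z|^2\le N(z)$.

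Otherwise $\zeta=z$, and \eqref{root} gives
\[
N(z)-p_*q(z)=\frac{\lambda+\mu}2\Big(\frac{z_2+z_3}2+\beta z_1\Big)^2+\frac{\mu-2p_*}8(z_2-z_3)^2\ge0 .
\]
For $k=(1,1,1)$ and $g=(0,\gamma,\gamma)$ we have $z=(-1,\beta,\beta)$. Then $\Delta(g)=q(z)$ and both squares vanish.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Item 1.} By Lemma \ref{contact}(i), $W_p^*(P)$ is a supremum of affine functions of $(P,p)$, so $J^*$ is concave. The quartic growth of $W$ gives
\begin{equation}\label{growth}
c|P|^{4/3}-C\le W_p^*(P)\le C(1+|P|^{4/3}),
\end{equation}
with $c,C>0$ independent of $p\ge0$. For the lower bound one tests with matrices of rank one.

By Fatou's lemma $J^*$ is upper semicontinuous, and by concavity it is weakly so. Since $\int_\Omega\det F_{\bar u}\,dx>0$, it tends to $-\infty$ as $\|P\|_{4/3}+p\to\infty$. The set $A^*$ is closed and affine, and it is non-empty by the Poincar\'e inequality and the Hahn--Banach theorem. So the maximum is attained.

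The integral of a Jacobian depends only on the boundary values. Hence, for $p\in\Pi$, $u\in U$ and $w\in U_0$,
\begin{equation}\label{null}
p\int_\Omega\det F_u\,dx=p\int_\Omega\det F_{\bar u}\,dx,\qquad
p\int_\Omega\cof F_u:\nabla w\,dx=0 .
\end{equation}
For $P\in A^*$ we also have $L(u-\bar u)=\int_\Omega P:(F_u-F_{\bar u})\,dx$. Therefore
\begin{equation}\label{gap}
J(u)-J^*(P,p)=\int_\Omega\big(W_p(F_u)+W_p^*(P)-P:F_u\big)\,dx ,
\end{equation}
and the integrand is non-negative if $u\in U_+$.

\emph{Item 2.} Suppose that $J(u_0)=J^*(P,p)$. By \eqref{gap}, for a.e.\ $x$ the matrix $F_{u_0}(x)$ maximizes $P(x):F-W_p(F)$ over $\M$. It is an interior point, so $P=DW_p(F_{u_0})$, and Lemma \ref{contact}(iii) gives $F_{u_0}\in\K_p$ a.e. Since $P\in A^*$, \eqref{null} shows that $u_0$ is critical.

Conversely, let $u_0$ be critical with $F_{u_0}\in\K_p$ a.e. Then $P=DW_p(F_{u_0})$ belongs to $A^*$ by \eqref{null}, and the integrand in \eqref{gap} vanishes by Lemma \ref{contact}(i) and (iii). Item 1 now gives all the stated equalities.

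\emph{Item 3.} Put $z_i=\nu_i^2-a_i^2$ and $g_i=\nu_i/a_i$. Expanding the quadratic form $N$, we find
\begin{align}
\E(\nu)&=N(z)+\frac12\sum_i\sigma_i(\nu_i-a_i)^2+pd\Big(g_1g_2g_3+2-\sum_ig_i\Big)\label{E1}\\
&=N(z)+\frac12\sum_i\tau_i(g_i-1)^2-pd\,\Delta(g).\label{E2}
\end{align}
Lemma \ref{key} with $k_i=a_i^2/a_1^2$ gives $p_*a_1^4\Delta(g)\le N(z)$. For each $j$, minimizing $N$ over the other two variables gives
\[
N(z)\ge\frac{E_Y}8z_j^2\ge\frac{E_Y}8a_1^4(g_j-1)^2 .
\]
By \eqref{K1}, at most one $\tau_j$ is negative. Consequently
\[
\E(\nu)\ge\Big[1-\frac1{a_1^4}\Big(\frac{pd}{p_*}+\frac{4\tau^-}{E_Y}\Big)\Big]N(z),
\]
so \eqref{crit} implies \eqref{K2}. If the inequalities are strict, Lemma \ref{contact}(iv) applies. By \eqref{gap}, every minimizer $u\in U_+$ then has $F_u=F_{u_0}$ a.e., and so $u=u_0$.

\emph{Item 4.} The conditions \eqref{K0} are part of \eqref{K1} and \eqref{K2}, so they are necessary. Assume that they hold. Since $\sigma_1\le\sigma_2\le\sigma_3$, the first one forces $\sigma_2\ge0$. Hence $b_3\ge b_2\ge0$, and \eqref{K1} follows. By \eqref{E1},
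\begin{equation}\label{E3}
\E(\nu)=N(z)+\frac12\sum_i\frac{\sigma_iz_i^2}{(\nu_i+a_i)^2}.
\end{equation}
Suppose that $\E(\nu)<0$ for some $\nu\in[0,\infty)^3$. Then $\sigma_1<0$ and $z_1\ne0$. Keeping $\nu_1$ fixed, we may assume that $(\nu_2,\nu_3)$ minimizes $\E$.

Let $s=z_1+z_2+z_3$. If $j\in\{2,3\}$ and $z_j\ne0$, then $z_js<0$. Indeed, otherwise $z_j\partial_jN=\frac\mu2z_j^2+\frac\lambda4z_js>0$, and moving $\nu_j$ slightly towards $a_j$ would decrease $N$ without increasing $\sigma_j(\nu_j-a_j)^2$. Since $z_1=s-z_2-z_3$, it follows that $z_1z_j\le0$ for $j=2,3$.

Now set $k=-a_1^2/z_1$ and $z'=kz$. If $z_1<0$, then $k\ge1$ and $z_2,z_3\ge0$. If $z_1>0$, then $k<0$ and $z_2,z_3\le0$. In both cases $z_j'\ge\max\{0,z_j\}$ for $j=2,3$. So $\nu_i'=(a_i^2+z_i')^{1/2}$ satisfies $\nu_1'=0$, $\nu_2'\ge\nu_2$ and $\nu_3'\ge\nu_3$. As $\sigma_1<0\le\sigma_2\le\sigma_3$, formula \eqref{E3} gives
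\[
\E(\nu')\le k^2\E(\nu)<0 .
\]
This contradicts \eqref{K0}.

\emph{Item 5.} Because the maximum point is unique and $W_p$ is superlinear on $\M$, the convex function $W_p^*$ is differentiable at $P_0(x)$, with gradient $F_0(x)$. In particular $F_0$ is measurable. By \eqref{growth} and convexity, the subgradients of $W_p^*$ at $P$ are bounded by $C(1+|P|^{1/3})$. Hence $F_0\in L^4$, and we may differentiate under the integral sign.

Let $P'\in L^{4/3}$ annihilate $\nabla U_0$. Then $P_0+sP'\in A^*$ for all real $s$, and differentiation of $J^*$ at $s=0$ gives
\[
\int_\Omega P':(F_0-F_{\bar u})\,dx=0 .
\]
The space $\nabla U_0$ is closed in $L^4$ by the Poincar\'e inequality, so it contains $F_0-F_{\bar u}$. Thus $F_0=F_{u_0}$ with $u_0\in U_+$. For $P=P_0$ and $u\in U_+$, the right side of \eqref{gap} vanishes exactly when $u=u_0$.
\end{proof}

\begin{obe}
A version of the clamped criterion holds without isotropy. Let $W$ be any $C^1$ function of $E=\frac12(F^TF-I)$ such that $W-\mu|E|^2$ is convex in $E$. Suppose that the Cauchy stress at $F_0$ satisfies $T\ge-pI$. Write $F=GF_0\in\M$, and let $g$ be the stretches of $G$. Then
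\begin{align*}
e_p(F)&\ge\frac\mu4|F_0^T(G^TG-I)F_0|^2+\frac d2\,T:(G-I)^T(G-I)+pd(\det G+2-\tr G)\\
&\ge\frac\mu4a_1^4|G^TG-I|^2-pd\,\Delta(g).
\end{align*}
By Lemma \ref{key} with $\lambda=0$, the tangent inequality $e_p\ge0$ holds on $\M$ as soon as $pd\le\frac{\sqrt3-1}2\mu a_1^4$.
\end{obe}

\section{Sharpness of the duality principle}

The first part of the next theorem shows that $\K_0$ contains every set of matrices with positive determinant that guarantees global minimality of critical points for all mixed problems. The second part shows that $p_*$ cannot be increased in \eqref{crit}, for any $\lambda$ and $\mu$. The third shows that the dual problem stays exact beyond the threshold. Set
\[
t_*=\Big(\frac{3\lambda+2\mu}{3\lambda+2\mu+2p_*}\Big)^{1/2},\qquad p_c=p_*t_* .
\]

\begin{thm}\label{sharp}
Let $\Omega$ be any bounded Lipschitz domain. Let $f=0$ and $\bar u(x)=(A-I)x$, where $\det A>0$.
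\begin{enumerate}
\item Let $\hat f=DW(A)n$, where $n$ is the outer normal, so that $\bar u$ is a critical point. Then $\bar u$ minimizes $J$ in $U_+$ for every choice of $\Gamma_0$ if and only if $A$ satisfies \eqref{K0}.
\item If the body is clamped and $A=tI$, then $\bar u$ minimizes $J$ in $U_+$ if and only if $t\ge t_*$.
\item If the body is clamped and all stretches of $A$ are at most $t_*$, then
\[
\inf_{U_+}J=\max_{A^*\times\Pi}J^*=J^*(0,p_c)=|\Omega|\big(W(t_*I)+p_c(t_*^3-\det A)\big).
\]
\end{enumerate}
The same statements hold if the competitors are required to be Lipschitz with $\det F_u>0$ a.e.
\end{thm}

\begin{proof}
\emph{Item 1.} Sufficiency follows from Theorem \ref{main}. Let $A\notin\K_0$, and let $e_0$ be the function of Lemma \ref{contact} for $F_0=A$ and $p=0$. Then
\[
J(u)-J(\bar u)=\int_\Omega e_0(F_u)\,dx .
\]
By Lemma \ref{contact}(iii) and continuity, $e_0(A_1)<0$ for some $A_1$ with $\det A_1>0$. Choose a smooth path $M(s)$ of matrices with positive determinant, equal to $A$ for $s\le0$ and to $A_1$ for $s\ge1$. We may assume $0\in\Gamma$. Put
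\[
u(x)=M\big(\eta\log(|x|/r)\big)x-x,\qquad\Gamma_0=\Gamma\cap\{|x|<r\}.
\]
Then $u\in U$, and $F_u=M+O(\eta)$ uniformly in $x$ and $r$. Fix $\eta>0$ so small that $\det F_u>0$. Since $F_u=A_1$ for $|x|>r\exp(1/\eta)$, we have $J(u)-J(\bar u)\to|\Omega|e_0(A_1)<0$ as $r\to0$.

\emph{Sufficiency in item 2.} For $t\ge1$ we have $\sigma\ge0$, so $tI\in\K_0$. For $t<1$ choose $p=(3\lambda+2\mu)(1-t^2)/(2t)$. Then $b=0$, and \eqref{crit} becomes $p\le p_*t$, that is, $t\ge t_*$.

\emph{Item 3.} For $t=t_*$ the pressure just chosen is $p_c$. Let $m_c=W_{p_c}(t_*I)$. By \eqref{E2},
\begin{equation}\label{wells}
\Phi_{p_c}(t_*g)-m_c=t_*^4\big[N(g_1^2-1,g_2^2-1,g_3^2-1)-p_*\Delta(g)\big].
\end{equation}
By Lemma \ref{key}, $m_c$ is the minimum of $W_{p_c}$ on $\M$, and it is also attained at the matrices with stretches $(0,t_*\gamma,t_*\gamma)$. In particular $J^*(0,p_c)=|\Omega|(m_c-p_c\det A)$. For $\det F>0$ define
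\[
Z(F)=\inf\Big\{\frac1{|\Omega|}\int_\Omega W_{p_c}(F+\nabla w)\,dx:\ w\in W_0^{1,\infty}(\Omega;\R^3),\ \det(F+\nabla w)>0\text{ a.e.}\Big\}.
\]
By \eqref{null} and Theorem \ref{main}, it remains to prove that $Z(A)\le m_c$.

Clearly $Z\le W_{p_c}$. Every bounded open set can be filled, up to a null set, by disjoint scaled and translated copies of any given rotation of $\Omega$. Hence $Z$ is invariant under left and right rotations.

Moreover, $Z$ is convex on each rank-one segment $[F_1,F_2]$ contained in $\{\det>0\}$. To see this we use the lamination lemma \cite[Lemma 3.11]{Dac}. For $F=\theta F_1+(1-\theta)F_2$ and $\varepsilon>0$, it gives $w\in W_0^{1,\infty}$ such that $F+\nabla w$ stays within $\varepsilon$ of the segment, and equals $F_1$ and $F_2$ on open sets whose measures are within $\varepsilon$ of $\theta|\Omega|$ and $(1-\theta)|\Omega|$. The Jacobian is positive for small $\varepsilon$. Inserting scaled almost minimizers for $Z(F_1)$ and $Z(F_2)$ in these two sets proves the convexity.

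It follows that, for small $\varepsilon>0$, $Z(A)$ is at most the largest value of $Z(\diag(s))$ at the vertices $s$ of the cube $[\varepsilon,t_*]^3$. The vertex $(t_*,t_*,t_*)$ gives $m_c$. Up to a permutation, every other vertex has the form $(\varepsilon,s_2,s_3)$. Two rank-one splittings take $\diag(\varepsilon,s_2,s_3)$ to the four matrices
\[
\begin{pmatrix}\varepsilon&0&\pm\alpha_3\\ \pm\alpha_2&s_2&0\\0&0&s_3\end{pmatrix},
\qquad\alpha_i=(t_*^2\gamma^2-s_i^2)^{1/2},
\]
and the determinant stays equal to $\varepsilon s_2s_3>0$ along the way. If the $(1,1)$ entry is replaced by $0$, these matrices have stretches $(0,t_*\gamma,t_*\gamma)$. Therefore $Z(A)\le m_c+O(\varepsilon)$, and we let $\varepsilon\to0$.

\emph{Necessity in item 2.} Let $s=t/t_*<1$. Since $\Delta(s,s,s)=-\frac12(s-1)^2(2s+1)<0$, formula \eqref{wells} gives $W_{p_c}(tI)>m_c$. By item 3, $J(\bar u)>\inf_{U_+}J$.

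All the competitors constructed above are Lipschitz with positive Jacobian, which proves the last assertion.
\end{proof}

\section{The case of small displacement gradients}\label{small}

We now return to the theorem of \cite{Bot17}, in which $\bar u=0$. It involves a constant $0<K<\mu$ and, at a critical point $u_0$ with stress $\sigma$, the fields
\[
z^*=K\nabla u_0,\qquad\tilde\sigma=\sigma-z^*,\qquad Q=\nabla u_0(\sigma+KI).
\]
It assumes that $|z^*_{ij}|,|\tilde\sigma_{ij}|<K/8$, $|Q_{ij}|<3K/32$ and $\sigma\ge-\frac K2I$, together with a further condition that holds whenever $|\tilde\sigma|\le K/8$. These hypotheses imply
\begin{equation}\label{B}
|(u_0)_{i,j}|<\tfrac18,\qquad\sigma\ge-\tfrac\mu2I,\qquad\tr\sigma\ge-\tfrac34\mu\qquad\text{a.e.}
\end{equation}
The conclusion is that $u_0$ minimizes $J$ in $C\cap C_1$. Here $C_1=\{u\in U:|u_{i,j}|<1/8\}$, and the set $C$ contains every Lipschitz $u\in U$ with $\sigma(F_u)+KI>0$.

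\begin{obe}\label{column}
This conclusion can fail. Let $\Omega=(-h,h)^2\times(0,1)$, let $\Gamma_0$ be the face $x_3=0$, and take
\[
A=\diag(1,1,\sqrt{1-2\varepsilon}),\qquad u_0=(A-I)x,\qquad f=0,\qquad\hat f=DW(A)n.
\]
Then $u_0$ is critical and $\sigma=-\varepsilon\diag(\lambda,\lambda,\lambda+2\mu)$. The fields $z^*,\tilde\sigma,Q$ are diagonal and of order $\varepsilon$, so all the hypotheses hold for small $\varepsilon$, independently of $h$.

For $w=A^{-1}(x_3^2,0,-2x_1x_3)\in U_0$, the symmetric part of $A\nabla w$ is $\diag(0,0,-2x_1)$. Hence
\begin{align*}
\frac{d^2}{ds^2}J(u_0+sw)\Big|_{s=0}
&=\int_\Omega\big(4(\lambda+2\mu)x_1^2+\sigma:\nabla w^T\nabla w\big)\,dx\\
&\le4(\lambda+2\mu)\int_\Omega(x_1^2-\varepsilon x_3^2)\,dx
=\tfrac43(\lambda+2\mu)|\Omega|(h^2-\varepsilon).
\end{align*}
This is negative if $h^2<\varepsilon$, while $u_0+sw\in C\cap C_1$ for small $s$. The difficulty in the proof of \cite{Bot17} is that the conjugate functional $G_K^*$ used there equals $+\infty$ unless $z^*+\tilde\sigma$ is symmetric.
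\end{obe}

The conclusion does hold, in a larger class, if the body is clamped or if the first inequality of \eqref{K0} is added.

\begin{thm}\label{repair}
Let $u_0$ be a critical point satisfying \eqref{B}. Suppose that the body is clamped, or that $a_1\sigma_1+a_2\sigma_2\ge0$ a.e. Then $J(u_0)\le J(u)$ for every $u\in U$ with $|\nabla u|\le3/8$ a.e., and in particular for every $u\in C_1$.
\end{thm}

\begin{proof}
We normalize $\mu=1$ and write $\mathbf 1=(1,1,1)$. If $|F-I|\le3/8$, then $\det F>0$. Since $\tr F\le\nu_1+\nu_2+\nu_3$, the stretches of $F$ satisfy $|\nu-\mathbf 1|\le3/8$. In particular $|a-\mathbf 1|\le3/8$.

For $p\in\Pi$, criticality and \eqref{null} give $J(u)-J(u_0)=\int_\Omega e_p(F_u)\,dx$, where $e_p$ is formed with $F_0=F_{u_0}(x)$. By Lemma \ref{contact}(ii), it suffices to find $p\in\Pi$ such that \eqref{K1} holds and $\E(\nu)\ge0$ for $|\nu-\mathbf 1|\le3/8$.

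Put $\delta=\nu-a$, $m=(\nu+a)/2$, $X=(\delta_1^2,\delta_2^2,\delta_3^2)$ and $Y=(\delta_2\delta_3,\delta_1\delta_3,\delta_1\delta_2)$. The parallelogram law gives
\begin{equation}\label{par}
|m-\mathbf 1|^2+|\delta/2|^2\le(3/8)^2 .
\end{equation}
From \eqref{E1} and $\sigma_i\ge-\frac12$ we get
\begin{equation}\label{E4}
\E(\nu)\ge\sum_i\big(m_i^2-\tfrac14\big)\delta_i^2+p\big(m-\tfrac16\delta\big)\cdot Y .
\end{equation}
If $a_1\sigma_1+a_2\sigma_2\ge0$ a.e., we take $p=0$. Then \eqref{K1} holds as in the proof of item 4 of Theorem \ref{main}, and $\E(\nu)\ge0$ because $m_i\ge5/8$.

In the clamped case we take $p=4/9$. We first check \eqref{K1}. Let $\{i,j,k\}=\{1,2,3\}$ and $r=-(\sigma_i+\sigma_j)/2\le\frac12$. The stretches and the principal stresses are ordered alike, so
\[
b_i+b_j\ge(a_i+a_j)(pa_k-r).
\]
We may assume $r>0$. We have $3a_k^2=|a|^2+2\tr\sigma+6r$ and $|a|^2=|F_{u_0}|^2\ge3(7/8)^2$. Hence
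\[
a_k^2\ge\tfrac{17}{64}+2r\ge\tfrac{81}{16}r^2\qquad(0<r\le\tfrac12),
\]
which gives $pa_k\ge r$.

Next, let $\rho=|\delta|^2$ and $s=Y_1+Y_2+Y_3\ge-\rho/2$. We insert $m_i^2\ge\frac43m_i-\frac49$ in \eqref{E4}, and then use \eqref{par} and the Cauchy--Schwarz inequality:
\begin{align*}
36\,\E(\nu)&\ge23\rho+16s+(m-\mathbf 1)\cdot(48X+16Y)-\tfrac83\,\delta\cdot Y\\
&\ge23\rho+16s-\sqrt D,\qquad D=|18X+6Y|^2+4|Y|^2 .
\end{align*}
The identities $|X|^2=\rho^2-2|Y|^2$ and $2X\cdot Y=s^2-|Y|^2$ give
\[
D=324\rho^2+108s^2-716|Y|^2 .
\]
They also turn the inequality $3|X-2Y|^2\ge(\rho-2s)^2$ into $6|Y|^2\ge5s^2-2\rho s-\rho^2$. Therefore
\[
3\big[(23\rho+16s)^2-D\big]\ge257\rho^2+1492\rho s+2234s^2\ge0,
\]
because $746^2<257\cdot2234$. Since $23\rho+16s\ge0$, we conclude that $\E(\nu)\ge0$.
\end{proof}

\section{Conclusion}

Keeping the constraint on the Jacobian in the Legendre transform gives a concave dual problem that certifies compressed states as global minimizers. For mixed problems, the two inequalities \eqref{K0} describe the best pointwise criterion that does not depend on the geometry. For clamped bodies, one additional scalar dual variable extends the principle to fully compressive stresses, up to the exact threshold $t_*$ in uniform compression.

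We do not claim that the duality gap vanishes for all data. For a particular geometry there may be minimizers that Theorem \ref{main} does not detect. In the mixed case, Theorem \ref{sharp} and Remark \ref{column} show that a larger pointwise criterion has to depend on $\Omega$ or $\Gamma_0$.

\end{document}
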